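# The Best Case for Discrete Graphical Model Selection on Sparse Random Graphs: Densest Subgraphs and Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Anandkumar, Tan and Willsky showed that recovering an Erdős–Rényi graph with $p$ nodes and average degree $c$ from a graphical model on $q$ symbols requires about $(c/2)\log p/\log q$ samples, whatever the model. We ask whether any model attains this bound. We fix $c>1$ and $q$, and allow all strictly positive models, with potentials that may depend on the graph. None attains it: the constant $c/2$ can be raised to the limiting maximum subgraph density $\rho_c$. The corrected bound is attained within a factor $1+O((\log q)^{-1/5})$, uniformly in $c$, and within a factor $4.4$ for every $q$. For $t\log p/\log q$ samples with $t\ge1$, we also determine the largest possible mutual information between the graph and the samples, to leading order as $q\to\infty$. Our constructions are pairwise. At the recovery threshold a mutual information test makes $o(p)$ errors on them, and an exhaustive search removes these errors.

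**Keywords:** Graphical model selection, Erdős–Rényi graphs, strong converse, densest subgraph, forest packing, diluted spin glasses.

## 1 Introduction

Most lower bounds for graphical model selection exhibit models that are hard to learn [5–7]. A few apply to all models at once. Anandkumar, Tan and Willsky [1, Theorem 2] proved such a bound for the Erdős–Rényi ensemble $\mathcal G_{\rm ER}(p,c/p)$. If each variable takes $q$ values, consistent recovery requires

$$n\ \ge\ (1-o(1))\,\frac c2\,\frac{\log p}{\log q}\tag{1}$$

samples. The reason is that the graph has entropy about $(c/2)p\log p$, while a sample holds at most $p\log q$ nats. Similar counting bounds are known for bounded-degree graphs [3] and forests [4].

The available sufficient conditions are far from (1). For Ising models with correlation decay, the guarantees for this ensemble in [1, 2] are of order $c^4\log p$ and $c^2\log p$. For general alphabets, the guarantees of [8, 9] deteriorate as $q$ grows, whereas (1) suggests that a larger alphabet should help.

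Since (1) holds for every model, its sharpness is a question about the most favorable one. *How few samples can reveal a random graph, if the model on it is chosen as well as possible?*

### 1.1 Summary of Results

Fix $c>1$ and $q\ge2$, and let $\tau^*(q,c)\log p$ be the best-case sample complexity over strictly positive models. Let $\rho_c$ be the limit of the largest ratio of edges to nodes in a subgraph of $\mathcal G_{\rm ER}(p,c/p)$. We prove that, for an absolute constant $C$,

$$\frac{\rho_c}{\log q}\ \le\ \tau^*(q,c)\ \le\ \min\Big\{4.4,\ 1+\frac{C}{(\log q)^{1/5}}\Big\}\,\frac{\rho_c}{\log q}.\tag{2}$$

Since $\rho_c>c/2$, the bound (1) is never attained. It is too small by a factor approaching 2 as $c\downarrow1$.

The improvement comes from the Markov property, which the proof of (1) does not use. To leading order, the edges inside a set of nodes can be revealed only by the symbols at those nodes. Each edge needs $\log p$ nats, and each node can supply $n\log q$. This is the load-balancing problem of Hajek [10], whose limit on random graphs was found by Anantharam and Salez [11].

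For large alphabets, load balancing is the only obstruction. When $c$ is small compared with $\log q$, we superimpose Ising models on a packing of forests. When $c$ is large, forests cannot cover the graph, and we use a $q$-state spin glass. Together these constructions also give the largest possible mutual information at every sample size $t\log p/\log q$ with $t\ge1$, to the same accuracy.

We do not determine $\tau^*(q,c)$ exactly for fixed $q$. For Ising models our bounds differ by a factor of at most $4\log2<2.78$.

## 2 Preliminaries

Logarithms are natural. Unless stated otherwise, $p\to\infty$ with all other parameters fixed. We write $G=(V,E)\sim\mathcal G_{\rm ER}(p,c/p)$ and identify a graph with its edge set. The symbols $O_P$ and $o_P$ denote orders in probability, and a.a.s. means with probability tending to one.

### 2.1 Graphical Models

A *model family* assigns to each graph $G$ on $V=\{1,\dots,p\}$ a strictly positive distribution $P_G$ on $\{1,\dots,q\}^p$ that is Markov on $G$. By the Hammersley–Clifford theorem, $P_G$ is a product of potentials on the cliques of $G$. The family is *pairwise* if only node and edge potentials occur. An estimator knows the family and observes i.i.d. samples $\mathbf X^n$ from $P_G$.

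**Definition 1 (Best-case sample complexity).** $\tau^*(q,c)$ is the infimum of all $\tau$ for which some model family and estimator satisfy $\mathbb P[\widehat G\ne G]\to0$ with $n=\lceil\tau\log p\rceil$.

We use three conventions in the constructions.

- The assignment $G\mapsto P_G$ may be drawn at random, independently of $G$. Averaging then gives a deterministic assignment with no larger error probability. The same holds for lower bounds on $I(G;\mathbf X^n)$, since conditioning on the assignment cannot decrease this quantity.
- Some edge potentials may be trivial. An arbitrarily small perturbation makes them nontrivial without affecting any conclusion.
- Fewer than $q$ symbols may be used. Splitting one symbol into several, by independent coin flips at the nodes, keeps the model pairwise and preserves the mutual information of every node pair.

### 2.2 Loads and Dense Subgraphs

Let $e(S)$ be the number of edges inside $S\subseteq V$, and put

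$$\Phi_G(t)=\min_{S\subseteq V}\big\{t|S|+|E|-e(S)\big\},\qquad \rho(G)=\max_{S\ne\emptyset}\frac{e(S)}{|S|}.$$

Suppose each edge divides a unit load between its ends. The division is *balanced* if no edge gives anything to an end whose total load is strictly larger than that of the other end. Balanced divisions exist, and all produce the same node loads $L_v$ [10].

For any $S$ we have $\sum_v(L_v-t)^+\ge e(S)-t|S|$, with equality for $S=\{v:L_v>t\}$. Hence $\Phi_G(t)=\sum_v\min(L_v,t)$.

Anantharam and Salez [11, Theorems 1 and 3] show that the empirical distribution of the loads converges to the law of a random variable $\Lambda_c$ of mean $c/2$, and that $\rho(G)$ converges to its essential supremum $\rho_c$. Thus, in probability,

$$\frac{\Phi_G(t)}p\to\Phi_c(t):=\mathbb E\min(\Lambda_c,t),\qquad \rho(G)\to\rho_c.\tag{3}$$

They also note that $\rho_c$ is nondecreasing and $\rho_c/c$ is nonincreasing. Their Erdős–Rényi model has a fixed number of edges, and the usual monotone coupling transfers (3) to ours. Since $\rho_1=1$, we have $1\le\rho_c\le c$. Isolated nodes give $\Lambda_c$ an atom at zero, so $\rho_c>c/2$.

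## 3 Method and Guarantees

### 3.1 Assumptions

Write $I_{uv}=I(X_u;X_v)$, computed under $P_G$. We seek families with the following properties for a constant $I_0>0$ that is as large as possible.

**(A1) Informative edges.** For every $\delta>0$, the number of edges with $I_{uv}<I_0-\delta$ is $o_P(p/\log p)$.

**(A2) Few dependent pairs.** For every $\delta>0$, the number of pairs with $I_{uv}>\delta$ is $O_P(p)$.

**(A3) Separation.** For some $I_1<I_0$, the number of non-edges with $I_{uv}>I_1$ is $o_P(p)$.

Stacking $k$ independent copies of one model preserves these properties. It multiplies $I_0$ by $k$ and raises the alphabet size to the power $k$.

Both of our examples are expressed through the mutual information of two unbiased signs with correlation $\theta\in(0,1)$,

$$\iota(\theta)=\tfrac12\big[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big].$$

This function increases to $\log2$, exceeds $\theta^2/2$, and equals $\theta^2/2+O(\theta^4)$.

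**Forest packings.** Fix integers $1\le j\le k$, and let $\gamma=\lfloor\log\log p\rfloor$. Obtain $G_0$ from $G$ by deleting all edges on cycles of length at most $\gamma$. Choose forests $F_1,\dots,F_k\subseteq G_0$ of maximum total size, subject to each edge $e$ lying in $j_e\le j$ of them. Each node carries $k$ signs. The $k$ layers of signs are independent, and layer $i$ has law proportional to $\prod_{uv\in F_i}(1+\theta y_uy_v)$.

**Proposition 1.** *This family, on $2^k$ symbols, satisfies (A2) and $I_e\ge j_e\iota(\theta)$ for every edge $e$. Moreover,*

$$\sum_e j_e\ge j\,\Phi_c(k/j)\,p-o_P(p).$$

*If $j\rho_c<k$, it also satisfies (A1) and (A3) with $I_0=j\iota(\theta)$.*

**Spin glasses.** Let $b$ be even. For each edge $e$ and each end $u$ of $e$, independently draw a uniformly random function $f_{e,u}:\{1,\dots,b\}\to\{\pm1\}$ with sum zero. Set

$$P_G(x)\ \propto\ w(x):=\prod_{e=uv\in G}\big(1+\theta f_{e,u}(x_u)f_{e,v}(x_v)\big).\tag{4}$$

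Each edge thus couples one random bit of $x_u$ to one random bit of $x_v$. For $b=2$ this is the diluted Ising spin glass. Given $G$, we condition the functions on an event, specified in Appendix C, which ensures that the normalizing constant is not too small.

**Proposition 2.** *There is an absolute constant $C_0$ such that this family satisfies (A1)–(A3), with $I_0=\iota(\theta)$, in each of the following cases:*

*(a) $b=2$ and $c\theta^2<1$;*

*(b) for some $\varepsilon\in(0,1)$,*

$$\log(2e\log b)\le\tfrac\varepsilon2\log b,\qquad c\ge \frac{C_0\log^2b}{\varepsilon},\qquad c\theta^2=4(1-\varepsilon)\log b.$$

### 3.2 Mutual Information Threshold Test

Let $\widehat I_{uv}$ be the empirical mutual information, and define

$$\widehat G_\xi=\{uv:\widehat I_{uv}\ge\xi\}.$$

This is the conditional mutual information test of [1] with an empty conditioning set. It takes time $O(np^2)$.

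**Theorem 1 (Large alphabets).** *There is an absolute constant $C$ such that the following holds for all $q\ge2$ and $c>1$, with $\varepsilon_q=C(\log q)^{-1/5}$.*

*(a) Let $n=\lceil(1+\varepsilon_q)\rho_c\log p/\log q\rceil$. There are a pairwise model family and a threshold $\xi$ such that $|\widehat G_\xi\triangle G|=o_P(p)$. For the same family and sample size, some estimator recovers $G$ exactly a.a.s.*

*(b) Let $t\ge1$ and $n=\lceil t\log p/\log q\rceil$. There is a pairwise model family such that*

$$\liminf_{p\to\infty}\frac{I(G;\mathbf X^n)}{p\log p}\ge(1-\varepsilon_q)\,\mathbb E\min(\Lambda_c,t).$$

**Theorem 2 (All alphabets).** *For all $q\ge2$ and $c>1$,*

$$\tau^*(q,c)\le\frac1{\lfloor\log_2q\rfloor\,\iota(c^{-1/2})}<\frac{2c}{\lfloor\log_2q\rfloor}.$$

**Sample complexity.** Since $\rho_c>c/2$, the last bound is at most $4\log q/\lfloor\log_2q\rfloor$ times $\rho_c/\log q$. This factor is $4\log2$ for $q=2$ and is always at most $4\log3<4.4$. Together with Theorem 1(a), this gives the upper bound in (2).

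**Comparison with earlier work.** The Ising models in Theorem 2 have couplings of order $c^{-1/2}$ for large $c$, beyond the correlation-decay threshold of order $1/c$ in [1, 2]. Thresholds of $\log p$ nats per edge are known for hidden graphs when every node pair has its own independent observation; see [12] and its references. Here the observations sit on the nodes, and the difficulty is to give that much information to all edges at once.

Tree packings have been used for secret key generation [13]. The second moment analysis in case (a) of Proposition 2 is essentially that of Guerra and Toninelli [14]. The truncation in case (b) follows an idea used for $p$-spin models [15], and conditioned second moments give sharp large-alphabet detection thresholds in [16].

**Proof of Theorems 1 and 2.** We use two lemmas, proved in Appendix A. Propositions 1 and 2 are proved in Appendices B and C.

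**Lemma 1.** *Assume (A1)–(A3), and let $n=\lceil\tau\log p\rceil$ with $\tau I_0>1$. If $\max(I_1,1/\tau)<\xi<I_0$, then $\widehat G_\xi$ misses $o_P(p/\log p)$ edges and includes $o_P(p)$ non-edges. After a suitable change to the laws of the isolated nodes, $G$ can also be recovered exactly a.a.s.*

**Lemma 2.** *Assume (A2) and $n=\Theta(\log p)$. Then*

$$I(G;\mathbf X^n)\ge\mathbb E\sum_{e\in G}\min\{\log p,\ nI_e\}-o(p\log p).$$

For Theorem 2, stack $\lfloor\log_2q\rfloor$ copies of the model in Proposition 2(a), apply Lemma 1, and let $\theta\uparrow c^{-1/2}$.

For Theorem 1 we may take $q$ larger than any absolute constant. For smaller $q$, increasing $C$ makes (b) vacuous and reduces (a) to the construction just given. Put $\varepsilon=(\log q)^{-1/5}$, and let $b$ be the smallest even integer with $\log b\ge(\log q)^{1/4}$. Then $\log(2e\log b)\le\frac\varepsilon2\log b$. Set

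$$c_0=C_0\log^2b/\varepsilon=O\big((\log q)^{7/10}\big).$$

The implied constants in the rest of this proof are absolute.

*Suppose $c\ge c_0$.* Stack $\lfloor\log q/\log b\rfloor$ copies of the model in Proposition 2(b). Since $\iota(\theta)\ge\theta^2/2$,

$$I_0\ge(1-O(\varepsilon))\frac{2\log q}c\ge(1-O(\varepsilon))\frac{\log q}{\rho_c}.$$

Lemma 1 gives (a). By Lemma 2, the limit in (b) is at least $(1-O(\varepsilon))\min(c/2,t)$, and $\min(c/2,t)\ge\Phi_c(t)$.

*Suppose $c<c_0$.* Use forests with $k=\lfloor\log_2q\rfloor$ and $\iota(\theta)\ge(1-\varepsilon)\log2$. Here $\rho_c\le c_0=O(\varepsilon k)$. For (a), take $j=\lceil k/\rho_c\rceil-1$. Then $j\rho_c<k$ and $I_0\ge(1-O(\varepsilon))\log q/\rho_c$, so Lemma 1 applies.

For (b) we may assume $t\le\rho_c$, because $\Phi_c$ is constant beyond $\rho_c$ and further samples cannot reduce information. Take $j=\lfloor k/t\rfloor$. Since $jt\,\iota(\theta)\le\log q$,

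$$\min\{\log p,nI_e\}\ge j_e\,t\,\iota(\theta)\frac{\log p}{\log q}.$$

By Lemma 2 and Proposition 1, the limit in (b) is at least

$$\frac{jt\,\iota(\theta)}{\log q}\,\Phi_c(k/j)\ge(1-O(\varepsilon))\,\Phi_c(t).\qquad\blacksquare$$

## 4 Necessary Conditions for Model Selection

We now show that no model family improves on the leading terms in Theorem 1.

**Theorem 3 (Strong converse).** *Fix $q\ge2$, $c>1$ and $t>0$, and let $n\le\lceil t\log p/\log q\rceil$. Every strictly positive model family satisfies*

$$\limsup_{p\to\infty}\frac{I(G;\mathbf X^n)}{p\log p}\le\mathbb E\min(\Lambda_c,t).$$

*For every estimator and every $0\le\delta<\mathbb E(\Lambda_c-t)^+$, we have $|\widehat G\triangle G|>\delta p$ a.a.s.*

If $t<\rho_c$, then $\mathbb E(\Lambda_c-t)^+>0$, so every estimator makes a linear number of errors. This gives the lower bound in (2).

**Analysis tools.** The potentials are unbounded real numbers that depend on $G$, so those outside a dense set could encode the edges inside it. We control this with Shtarkov's maximum-likelihood envelope [17] and the method of types. They show that the potentials convey only $O(p\log\log p)$ nats.

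**Proof.** Call $G$ *typical* if $\big||E|-cp/2\big|\le p^{2/3}$, it has no 4-clique, and it has at most $\log p$ triangles. This holds a.a.s.

Consider a node set $S$, a graph $H$ with at most $cp$ edges, and a set $T$ of at most $\log p$ node triples. Call the nodes outside $S$, the edges of $H$ and the members of $T$ *factors*. Let $\mathcal M$ be the set of conditional laws of $X_{V\setminus S}$ given $X_S$ that are proportional to a product of positive functions on these factors. Define

$$F_{S,H,T}(\mathbf x^n)=\sup_{M\in\mathcal M}\ \prod_{i=1}^nM\big(x^{(i)}_{V\setminus S}\mid x^{(i)}_S\big).$$

Fix $\mathbf x_S^n$, and group the arrays $\mathbf x^n_{V\setminus S}$ by their empirical distributions on the factors. The normalizing constants depend only on $M$ and $\mathbf x^n_S$, so each product is constant on each group. It is therefore at most the reciprocal of the group's size, and so is the supremum. There are at most $(n+1)^{q^3(p+cp+\log p)}$ groups. Summing also over $\mathbf x_S^n$ gives

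$$\sum_{\mathbf x^n}F_{S,H,T}(\mathbf x^n)\le q^{n|S|}e^{O(p\log\log p)}.$$

Let $Q$ be the probability distribution proportional to

$$\sum_{S,H,T}p^{-|H|}q^{-n|S|}F_{S,H,T}.$$

There are $e^{O(p)}$ choices of $(S,T)$, and $\sum_Hp^{-|H|}\le(1+1/p)^{p^2/2}\le e^{p/2}$. The normalizing constant of $Q$ is thus at most $e^{O(p\log\log p)}$.

Given a typical $G$, let $S$ attain $\Phi_G(t)$, let $H$ consist of the edges not inside $S$, and let $T$ list the triangles. The clique factorization shows that $P_G(\,\cdot\mid x_S)$ belongs to $\mathcal M$. Hence $P_G^n\le F_{S,H,T}$, and

$$P_G^n(\mathbf x^n)\le Q(\mathbf x^n)\exp\big\{\Phi_G(t)\log p+O(p\log\log p)\big\}\quad\text{for all }\mathbf x^n.\tag{5}$$

Let $U$ be the uniform distribution on arrays. Then $I(G;\mathbf X^n)\le\mathbb E\,D\big(P_G^n\,\|\,\tfrac12(Q+U)\big)$. The divergence is always $O(p\log p)$, so atypical graphs contribute $o(p\log p)$. The first assertion follows from (3) and (5).

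For the second assertion we may assume that the estimator is deterministic. Each typical graph has prior probability at most $p^{-(c/2-o(1))p}$. At most $p^{\delta p}e^{p/2}$ graphs lie within $\delta p$ edits of $\widehat G(\mathbf x^n)$. Restrict to typical graphs with $\Phi_G(t)\le(\Phi_c(t)+o(1))p$, which by (3) have probability $1-o(1)$. Summing (5) gives

$$\mathbb P\big[|\widehat G\triangle G|\le\delta p\big]\le o(1)+p^{(\delta-c/2+\Phi_c(t)+o(1))p}.$$

This tends to zero because $c/2-\Phi_c(t)=\mathbb E(\Lambda_c-t)^+$. $\blacksquare$

## 5 Conclusion

For strictly positive discrete models on $\mathcal G_{\rm ER}(p,c/p)$ with fixed $c>1$, the densest subgraph imposes a stronger necessary condition than the average degree. This condition becomes sharp as the alphabet grows, uniformly in $c$. The exact constant for a fixed alphabet remains open. For Ising models it lies between $\rho_c/\log2$ and $1/\iota(c^{-1/2})$, and these bounds meet as $c\downarrow1$.

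## Appendix A: Proofs of Lemmas 1 and 2

We need two estimates for a single pair. Mutual information is uniformly continuous on a fixed alphabet. Hence, for $n=\Theta(\log p)$ and $\delta>0$, Hoeffding's inequality gives, uniformly over the law of the pair,

$$\mathbb P\big[|\widehat I_{uv}-I_{uv}|>\delta\big]\le p^{-\Omega(1)}.\tag{6}$$

Also, for every $\xi\ge0$ and $\delta>0$ there is $\delta'>0$ such that, for large $n$,

$$I_{uv}\le\delta'\quad\Longrightarrow\quad\mathbb P[\widehat I_{uv}\ge\xi]\le e^{-n(\xi-\delta)}.\tag{7}$$

To see this, let $P$ be the law of the pair. The method of types [18] bounds the probability by $(n+1)^{q^2}e^{-nd}$, where $d$ is the least value of $D(R\|P)$ over laws $R$ with mutual information at least $\xi$. If $P$ is a product, then $d\ge\xi$. By compactness and the joint lower semicontinuity of divergence, $d\ge\xi-\delta/2$ whenever the mutual information of $P$ is small enough.

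**Proof of Lemma 1.** The bound on missed edges follows from (A1) and (6).

Choose $\delta$ with $\tau(\xi-\delta)>1$, and take $\delta'$ from (7). Non-edges with $I_{uv}\le\delta'$ produce $o(p)$ errors in expectation. Those with $\delta'<I_{uv}\le I_1$ produce $o_P(p)$ errors, by (A2) and (6). The remaining non-edges number $o_P(p)$, by (A3).

For exact recovery we use random binning [18]. Give every graph $G'$ an independent uniform string $h(G')\in\{0,1\}^p$. Fix two distinct positive laws $\nu_0,\nu_1$ on the alphabet, and give each isolated node $u$ of $G$ the law $\nu_{h_u(G)}$. This changes no $I_{uv}$. Each of these bits can be estimated with error probability $o(1)$.

By the first part, there is a deterministic sequence $a_p\to0$ such that, a.a.s., $|\widehat G_\xi|\le cp$ and $G$ is on the list of graphs $G'$ satisfying

$$|G'\setminus\widehat G_\xi|\le \frac{a_pp}{\log p},\qquad|\widehat G_\xi\setminus G'|\le a_pp,\qquad G'\text{ has at least }\tfrac12e^{-c}p\text{ isolated nodes}.$$

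The list then has $e^{o(p)}$ members. Accept a member $G'$ if $h(G')$ matches the estimated bits on at least three quarters of its isolated nodes.

The true graph is accepted a.a.s. For $G'\ne G$, the string $h(G')$ is independent of the samples, so $G'$ is accepted with probability $e^{-\Omega(p)}$. A union bound completes the proof. $\blacksquare$

**Proof of Lemma 2.** Fix $\delta>0$. For integers $0\le i\le(\log q)/\delta$, let $N_i=|\widehat G_{i\delta}|$. By (A2), (7) and Markov's inequality, a.a.s.

$$N_i\le p^{1+\delta}+p^2e^{-n(i-1)\delta}\quad\text{for all }i.\tag{8}$$

Given the samples, describe $G$ by listing, for each $i$, its edges with $\lfloor\widehat I_e/\delta\rfloor=i$ as a subset of $\widehat G_{i\delta}$. Since $\binom Nm\le(N/p)^me^p$, a subset of size $m$ costs at most $m\log(N_i/p)+O(p)$ nats.

When (8) holds, the cost of edge $e$ is at most $(\log p-n\widehat I_e)^++O(\delta\log p)$. In all cases it is at most $\log p$. Using (6), we obtain

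$$H(G\mid\mathbf X^n)\le\mathbb E\sum_{e\in G}(\log p-nI_e)^++\big(O(\delta)+o(1)\big)p\log p.$$

Subtract this from $H(G)=\mathbb E|E|\log p+O(p)$ and let $\delta\to0$. $\blacksquare$

## Appendix B: Proof of Proposition 1

The expected number of deleted edges is at most $\sum_{\ell\le\gamma}c^\ell=(\log p)^{O(1)}$.

Let $d_i$ denote distance in $F_i$, with $\theta^\infty=0$. Correlations multiply along a tree, and the layers are independent, so

$$I_{uv}=\sum_{i=1}^k\iota\big(\theta^{d_i(u,v)}\big).\tag{9}$$

This gives $I_e\ge j_e\iota(\theta)$. It also shows that a pair with $I_{uv}>\delta$ is at bounded distance in $G$. There are $O(p)$ such pairs in expectation, which proves (A2).

The matroid union theorem [19, Ch. 42] states that the largest union of $k$ forests in a multigraph with edge set $E'$ has size $\min_{F\subseteq E'}\{|E'\setminus F|+k\,\mathrm{rk}(F)\}$. Here $\mathrm{rk}(F)$ is the size of a spanning forest of $F$. Applied to $G_0$ with every edge repeated $j$ times, it gives

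$$\sum_ej_e=\min_{F\subseteq G_0}\big\{j|G_0\setminus F|+k\,\mathrm{rk}(F)\big\}.$$

Since $j\le k$, removing a tree component from $F$ does not increase the expression. Every other component contains a cycle, and hence more than $\gamma$ nodes. We may therefore assume $\mathrm{rk}(F)\ge(1-1/\gamma)|S|$, where $S$ is the set of nodes that $F$ meets. It follows that

$$\sum_ej_e\ge j\,\Phi_{G_0}\big((1-1/\gamma)k/j\big).$$

Since $\Phi_{G_0}\ge\Phi_G-|G\setminus G_0|$, the stated lower bound follows from (3).

If $j\rho_c<k$, then a.a.s. $(1-1/\gamma)k/j\ge\rho(G_0)$, and the right side equals $j|G_0|$. Thus $j_e=j$ on all of $G_0$, which proves (A1).

Finally, two nonadjacent nodes are joined in $G_0$ by at most one path of length at most $\gamma/2$. This path has at least two edges and lies in at most $j$ forests. By (9),

$$I_{uv}\le j\iota(\theta^2)+k\iota(\theta^{\gamma/2})=j\iota(\theta^2)+o(1).$$

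This proves (A3). $\blacksquare$

## Appendix C: Proof of Proposition 2

Here $\mathbb E$ averages over $G$ and the unconditioned functions $f_{e,u}$. The symbol $\mathsf E$ averages over two independent uniform configurations $x,y$. Define

$$z_u=\frac{b\,\mathbf 1\{x_u=y_u\}-1}{b-1},\qquad r=\frac1p\sum_uz_u,\qquad\sigma^2=\frac1{b-1},\qquad\mu=c\theta^2\sigma^2.$$

Under $\mathsf E$, the $z_u$ are i.i.d. in $[-1,1]$, with mean zero and variance $\sigma^2$. Let $\mathcal D$ be their Cramér rate function. The Hoeffding and Chernoff bounds give

$$\mathcal D(r)\ge r^2/2,\qquad\mathsf P[p\mathcal D(r)\ge s]\le2e^{-s}.\tag{10}$$

In case (b), the condition on $b$ implies $b-1\ge12\log b$. Thus $\mu<1$ in both cases.

**Step 1: Moments.** For a uniformly random zero-sum sign function $f$, the value $f(x_u)$ has mean zero, and $f(x_u)f(y_u)$ has mean $z_u$. Write $(1+\theta s)^\lambda=A_\lambda+B_\lambda s$ for $s=\pm1$. Independence over node pairs gives, for $\lambda,\lambda'\in[0,2]$,

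$$\begin{aligned}\mathbb E\,w(x)^\lambda w(y)^{\lambda'}&=\prod_{u<v}\Big[1+\frac cp\big(A_\lambda A_{\lambda'}-1+B_\lambda B_{\lambda'}z_uz_v\big)\Big]\\&\le\exp\Big\{\frac{cp}2\big(A_\lambda A_{\lambda'}-1+B_\lambda B_{\lambda'}r^2\big)+O(1)\Big\}.\end{aligned}\tag{11}$$

Truncate the weight by setting

$$\tilde w=w\,\mathbf 1\{w\le M\},\qquad M=\exp\big\{p\,(c\,\iota(\theta)/2+c\theta^4)\big\}.$$

We claim that, for some $\kappa<1$ and all $x,y$,

$$\mathbb E\,\tilde w(x)\tilde w(y)\le\exp\{\kappa p\mathcal D(r)+O(1)\}.\tag{12}$$

With $\lambda=\lambda'=1$, the exponent in (11) is $pc\theta^2r^2/2+O(1)$. By (10), this settles case (a).

In case (b), first suppose $|r|\le1/(2\log b)$. This range includes all negative values of $r$. Bernstein's bound gives

$$\mathcal D(r)\ge\frac{r^2}{2(\sigma^2+|r|/3)}\ge2r^2\log b,$$

so $c\theta^2r^2/2\le(1-\varepsilon)\mathcal D(r)$.

Now suppose $r>1/(2\log b)$. The fraction $a$ of coordinates on which $x$ and $y$ agree is at least $r$, and $\mathcal D(r)$ is the binary divergence between $a$ and $1/b$. Hence

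$$\mathcal D(r)\ge a\log(ab/e)\ge(1-\varepsilon/2)\,r\log b.$$

For large $C_0$ we have $\theta\le1/2$. Uniformly in $\lambda\in[0,1]$,

$$A_\lambda^2-1=-\lambda(1-\lambda)\theta^2+O(\theta^4),\qquad B_\lambda^2=\lambda^2\theta^2+O(\theta^4).$$

Use $\tilde w\le M^{1-\lambda}w^\lambda$ and (11), with $\lambda=\lambda'=1/(1+r^2)$. The coefficient of $p$ in the resulting exponent is

$$\frac{c\theta^2}2\big[(1-\lambda)^2+\lambda^2r^2\big]+O(c\theta^4)=\frac{c\theta^2}2\,\frac{r^2}{1+r^2}+O(c\theta^4)\le(1-\varepsilon)\,r\log b+O\Big(\frac{\log^2b}c\Big),$$

with an absolute implied constant. For large $C_0$, the last term is at most $\varepsilon/8\le(\varepsilon/4)r\log b$. This proves (12) with $\kappa=1-\varepsilon/4$.

**Step 2: Removing the truncation.** We have $A_0=A_1=1$, $B_0=0$, and $A_{1+\beta}=1+\beta\iota(\theta)+O(\beta^2)$. Also $w-\tilde w\le M^{-\beta}w^{1+\beta}$. Taking $\beta>0$ small in (11) gives

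$$\mathbb E(w-\tilde w)(x)\le e^{-\Omega(p)},\qquad\mathbb E\,(w-\tilde w)(x)\,w(y)\le e^{-\Omega(p)}\ \text{ on }\mathcal R:=\{|r|\le p^{-1/3}\}.\tag{13}$$

By (10) and (12), the complement of $\mathcal R$ contributes $e^{-\Omega(p^{1/3})}$ to $\mathsf E\mathbb E\,\tilde w(x)\tilde w(y)$. So if $F$ is any function of $x,y,G$ and the $f_{e,u}$ that is bounded by a polynomial in $p$, then

$$\mathsf E\mathbb E[\tilde w(x)\tilde w(y)F]=\mathsf E\mathbb E[w(x)w(y)F\,\mathbf 1_{\mathcal R}]+o(1).\tag{14}$$

Since $z_u^2$ is an affine function of $z_u$, we have $\sum_uz_u^2=(\sigma^2+o(1))p$ on $\mathcal R$. Expanding the logarithm shows that, uniformly on $\mathcal R$,

$$W(z):=\mathbb E\,w(x)w(y)=\prod_{u<v}\Big(1+\frac{c\theta^2}pz_uz_v\Big)=(K+o(1))\,e^{c\theta^2pr^2/2}$$

for a constant $K>0$.

Weight $\mathsf E$ by $W\mathbf 1_{\mathcal R}$. By the central limit theorem, the total mass converges to a finite positive constant. After normalization, $\sqrt p\,r$ converges to $N(0,\sigma^2/(1-\mu))$, together with its first two moments. The required uniform integrability follows from (10) and the bound $c\theta^2r^2/2\le\kappa\mathcal D(r)$ on $\mathcal R$.

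Put $Z=\mathsf E\,w(x)$ and $\tilde Z=\mathsf E\,\tilde w(x)$. Taking $F=1$ in (14) gives $\mathbb E\tilde Z^2=O(1)$.

**Step 3: Marginals.** Let $\tilde P\propto\tilde w$, and write $\langle\cdot\rangle$ for its expectation. Expressions multiplied by $\tilde Z^2$ are read as zero when $\tilde Z=0$. For fresh independent zero-sum sign functions $f,g$, define

$$\chi_u=E_f\langle f(X_u)\rangle^2,\qquad\chi_{uv}=E_{f,g}\langle f(X_u)g(X_v)\rangle^2.$$

Then $\tilde Z^2\chi_u=\mathsf E[\tilde w(x)\tilde w(y)z_u]$ and $\tilde Z^2\chi_{uv}=\mathsf E[\tilde w(x)\tilde w(y)z_uz_v]$.

*Single nodes.* Take $F=pr$ in (14). The limiting Gaussian is centered, so

$$\mathbb E\,\tilde Z^2\sum_u\chi_u=o(\sqrt p).\tag{15}$$

*Distant pairs.* Fix $m\ge0$. With sums over ordered pairs, take

$$F=\sum_{d_G(u,v)>m}z_uz_v=p^2r^2-\sum_{d_G(u,v)\le m}z_uz_v.$$

Given $x,y$, weighting by $w(x)w(y)/W(z)$ makes the edges independent, with probabilities $(c/p)(1+\theta^2z_uz_v)(1+O(1/p))$.

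Replace the last sum by a sum over paths of length at most $m$. The expected error is $O(1)$, because the union of two distinct paths with the same ends has at least as many edges as nodes. Allowing repeated nodes in the expected sum adds another $O(1)$. On $\mathcal R$, the expected sum is therefore

$$\sum_{\ell=0}^m\Big(\frac cp\Big)^\ell z^{\mathsf T}\big(\mathbf 1\mathbf 1^{\mathsf T}+\theta^2zz^{\mathsf T}\big)^\ell z+O(1)=p\sigma^2\sum_{\ell=0}^m\mu^\ell+o(p).$$

By Step 2, the normalized weighted mean of $p^2r^2$ is $p\sigma^2/(1-\mu)+o(p)$. Subtracting gives, for a constant $K'$ independent of $m$,

$$\mathbb E\,\tilde Z^2\sum_{d_G(u,v)>m}\chi_{uv}\le K'\mu^{m+1}p+o(p).\tag{16}$$

*Short paths.* Fix $\ell\ge1$. For a path $\omega$ of length $\ell$, let $w_\omega$ be the product of its edge factors in (4). Since the sign functions have sum zero, $Q_\omega=b^{-\ell-1}w_\omega$ is a probability distribution. We claim that, for each $\mathbf a\in\{1,\dots,b\}^{\ell+1}$,

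$$\mathbb E\,\tilde Z^2\sum_{\omega\subseteq G}\big(\tilde P[X_\omega=\mathbf a]-Q_\omega(\mathbf a)\big)^2=O(p^{2/3}).\tag{17}$$

The bounded function

$$\varphi(x_\omega)=w_\omega(x_\omega)\big(\mathbf 1\{x_\omega=\mathbf a\}-Q_\omega(\mathbf a)\big)$$

has mean zero under the uniform law. By (14), up to a total error $o(1)$, each of the at most $p^{\ell+1}$ possible paths contributes

$$(c/p)^\ell\,\mathsf E\big[\varphi(x_\omega)\varphi(y_\omega)W_\omega(z)\mathbf 1_{\mathcal R}\big],$$

averaged over the sign functions on $\omega$. Here $W_\omega$ is $W$ without the factors for the edges of $\omega$.

Let $z'$ be $z$ with its coordinates on $\omega$ set to zero. On $\mathcal R$ we have $W_\omega(z)=W(z')(1+O(p^{-1/3}))$. Computing $\mathbf 1_{\mathcal R}$ from $z'$ in place of $z$ costs $e^{-\Omega(p^{1/3})}$, by (10). After these replacements the expectation vanishes, because $z'$ is independent of $(x_\omega,y_\omega)$. Each path thus contributes $O(p^{-\ell-1/3})$, which proves (17).

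**Step 4: Conclusion.** Given $G$, condition the sign functions on $\{\tilde Z\ge1/2\}$. If this event is empty, leave them unconditioned.

We have $\mathbb E[Z\mid G]=1$, so (13) gives $\mathbb E[\tilde Z\mid G]\ge3/4$ a.a.s. By the Paley–Zygmund inequality, a.a.s.

$$\mathbb P[\tilde Z\ge1/2\mid G]^{-1}\le16\,\mathbb E[\tilde Z^2\mid G]=O_P(1).$$

Consequently, if $Y\ge0$ and $\mathbb E\,\tilde Z^2Y\le y$, then $Y=O_P(y)$ under the conditioned law, uniformly in $Y$. In the same way, (13) gives $Z-\tilde Z=o_P(1)$ under this law. The total variation distance between $P_G$ and $\tilde P$ is therefore $o_P(1)$.

Under $Q_\omega$, the two ends of a path of length $\ell$ have joint law $b^{-2}(1+\theta'f\otimes g)$ for zero-sum sign functions $f,g$. Summing out the inner nodes one at a time shows that $|\theta'|\le\theta^\ell$, with equality when $\ell=1$. The mutual information of this law is $\iota(|\theta'|)$. Thus (17) with $\ell=1$ proves (A1).

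Zero-sum sign functions span all zero-sum functions. Hence, if $\chi_{uv}$ and at least one of $\chi_u,\chi_v$ are small, the law of $(X_u,X_v)$ is close to a product and $I_{uv}$ is small. By (15), only $o_P(p)$ pairs have both $\chi_u$ and $\chi_v$ above a fixed positive level. Now (16) with $m=0$ proves (A2).

Finally, fix $I_1$ strictly between $\iota(\theta^2)$ and $\iota(\theta)$. By (17), only $o_P(p)$ pairs at distance between $2$ and $m$ have $I_{uv}>I_1$. By (15) and (16), the number of more distant pairs with $I_{uv}>I_1$ is $O_P(\mu^mp)+o_P(p)$, where the first term is uniform in $m$. Letting $p\to\infty$ and then $m\to\infty$ proves (A3). $\blacksquare$
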